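# A one-identity proof of the (𝒜, ℬ)-PROD guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of combining a learning algorithm with a benchmark so that the combination loses almost nothing against the benchmark and little against the algorithm. Sani, Neu and Lazaric solved it with $(\mathcal A,\mathcal B)$-PROD. Their main theorem relies on the classical analysis of PROD, which proves an auxiliary lemma on the logarithm and then bounds a potential from both sides. We obtain both inequalities of the theorem, with the same constants and the same range of parameters, from a single identity and with no auxiliary lemma. The identity comes from integrating over the mixing probability. It also repairs the tuned form of the theorem, whose published range of validity is slightly too large.

## 1 Introduction

In online optimization, a learner makes a sequence of decisions and pays a loss for each. It often has two advisers: an algorithm $\mathcal A$ that is reliable on every loss sequence, and a benchmark $\mathcal B$ that is excellent on some sequences and poor on others. Building on the $D$-PROD algorithm of Even-Dar et al. [6], Sani et al. [10] showed how to have constant regret against $\mathcal B$ and $\mathcal O(\sqrt{T\log T})$ regret against $\mathcal A$ over $T$ rounds. All their applications rest on one result, their Theorem 1. Their method remains in use, for instance in bidding [2] and calibration [4].

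For the proof, Sani et al. refer to Cesa-Bianchi et al. [3, Lemmas 1 and 2], whose argument is the simplest earlier one we know. It has three parts. A lemma establishes $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ by examining the sign of a derivative on each side of zero. One chain of inequalities uses this lemma to bound the logarithm of the total weight from below. A second chain uses $\log(1+z)\le z$ to bound it from above. Gaillard et al. [8] change the algorithm so that the total weight is constant, but they still need the lemma and the first chain.

In this paper we replace the three parts by one display. We compare the regret in a round with the change in the log-probability of the comparator. Their difference is an integral whose integrand is nonnegative and can be bounded on sight. One endpoint is the learner's mixing probability. The other is $1$ for the guarantee against $\mathcal A$ and $0$ for the guarantee against $\mathcal B$.

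## 2 Online optimization with a benchmark

We use the setting of [10]. In round $t=1,\dots,T$, the environment fixes a loss function $f_t:\mathcal S\to[0,1]$ on a decision set $\mathcal S$, and the algorithms $\mathcal A$ and $\mathcal B$ propose $a_t,b_t\in\mathcal S$. All three may be randomized and may depend on earlier rounds. The learner picks $x_t$ before seeing $f_t$, as shown in Figure 1.

---

**Input**: $\eta\in(0,1/2]$ and positive weights with $w_{1,\mathcal A}+w_{1,\mathcal B}=1$.

**In round** $t=1,\dots,T$:

1. Put $s_t=w_{t,\mathcal A}/(w_{t,\mathcal A}+w_{1,\mathcal B})$.
2. Using a fresh coin, play $x_t=a_t$ with probability $s_t$ and $x_t=b_t$ otherwise.
3. Receive $f_t$ and pass it to both algorithms.
4. Put $\delta_t=f_t(b_t)-f_t(a_t)$ and $w_{t+1,\mathcal A}=w_{t,\mathcal A}(1+\eta\delta_t)$.

---

Figure 1: The $(\mathcal A,\mathcal B)$-PROD algorithm of [10].

Write $\widehat L_T$, $\widehat L_T(\mathcal A)$ and $\widehat L_T(\mathcal B)$ for the expected total losses of the learner and the two algorithms. Averaging over the coin of each round gives $\widehat L_T=\mathbb E\sum_t\big(f_t(b_t)-s_t\delta_t\big)$.

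**Theorem 1** (Theorem 1 in [10]). *For every loss sequence, $(\mathcal A,\mathcal B)$-PROD satisfies both*

$$\widehat L_T\le\widehat L_T(\mathcal A)+\eta\,\mathbb E\sum_{t=1}^T\delta_t^2-\frac{\log w_{1,\mathcal A}}{\eta}
\qquad\text{and}\qquad
\widehat L_T\le\widehat L_T(\mathcal B)-\frac{\log w_{1,\mathcal B}}{\eta}.$$

*Proof.* Take $(u,p_t)=(1,s_t)$ if the comparator is $\mathcal A$, and $(u,p_t)=(0,1-s_t)$ if it is $\mathcal B$. The regret in round $t$, averaged over the coin, is then $(u-s_t)\delta_t$. With $z_t=\eta\delta_t\ge-1/2$, the round multiplies the comparator's weight by $1+uz_t$ and the total weight by $1+s_tz_t$. Hence

$$(u-s_t)z_t-\log\frac{p_{t+1}}{p_t}
=\Big[vz_t-\log(1+vz_t)\Big]_{v=s_t}^{v=u}
=\int_{s_t}^{u}\frac{vz_t^2}{1+vz_t}\,dv
\;\le\;uz_t^2,\tag{1}$$

because the integrand lies between $0$ and $2vz_t^2$ on $[0,1]$, and for $u=0$ the integral runs backwards. Summing over $t$ and using $p_{T+1}\le1$ gives

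$$\sum_{t=1}^T(u-s_t)\delta_t\le u\eta\sum_{t=1}^T\delta_t^2-\frac{\log p_1}{\eta}.$$

Since $p_1$ is the comparator's initial weight, taking expectations proves both claims. $\square$

The statement in [10] leaves the expectation on $\sum_t\delta_t^2$ implicit. It matters only when the $\delta_t$ are random, and the last display holds for every realization.

Tuning the parameters gives the form used in applications. Let $\mathfrak R_T(\cdot,x)$ denote expected regret against a fixed decision $x$.

**Corollary 1** (cf. Corollary 1 in [10]). *Let $C\ge\max\{3/2,\widehat L_T(\mathcal B)\}$ and $w_{1,\mathcal A}=\eta=\frac12\sqrt{(\log C)/C}$. Then, for every $x\in\mathcal S$,*

$$\mathfrak R_T\big((\mathcal A,\mathcal B)\text{-PROD},x\big)\le\mathfrak R_T(\mathcal A,x)+2\sqrt{C\log C}
\qquad\text{and}\qquad
\widehat L_T\le\widehat L_T(\mathcal B)+2\log2.$$

The proof is in App. A. Sani et al. state this corollary for all $C\ge1$, but it fails near $1$. Take $T=1$, $f_1(a_1)=0$, $f_1(b_1)=1$, $x=a_1$ and $C=1.1$. Then $\eta<0.15$, so the regret $1-\eta$ exceeds $0.85$, while the claimed bound is below $0.66$. Their derivation gives the additive term $2\eta C+\eta^{-1}\log(1/\eta)$, which is at most $2\sqrt{C\log C}$ only when $C\ge e^4$. Corollary 1 justifies the printed constant, and its use in their Theorems 2–5, for all $C\ge3/2$.

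**Comparison with the PROD analysis.** The lemma of Cesa-Bianchi et al. [3] starts from a proposed quadratic bound and verifies it by differentiating in $z$, which can have either sign. In (1) the variable is the mixing probability $v$, which is never negative, and the factor $z_t^2$ appears by itself. There is thus no bound to guess, no distinction between signs of $z_t$, and no pair of potential estimates to combine.

The two proofs are related: splitting our integral at $v=0$ and bounding the pieces separately recovers the two logarithmic inequalities of [3]. The saving comes from not splitting it. Since the earlier proof is already short, the saving is modest in absolute terms.

**Comparison with other telescoping arguments.** Tracking the comparator's log-probability is the standard relative-entropy method (see, e.g., Freund and Schapire [7]). Orseau et al. [9] apply it to PROD under the logarithmic loss, together with separate lemmas on the logarithm. Exact regret decompositions for exponential weights appear in de Rooij et al. [5] and Balsubramani [1], and integral remainders for the logarithm are textbook calculus. Our contribution is only to combine these devices in (1), so that one estimate proves all of Theorem 1.

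## 3 Applications

We give two further uses of the identity in (1). Neither is needed for Theorem 1.

### 3.1 Sharper second-order terms

Keeping the endpoint $s_t$ improves both guarantees, and larger learning rates need no new argument.

**Theorem 2.** *For every $\eta\in(0,1)$, the algorithm in Figure 1 satisfies*

$$\widehat L_T\le\widehat L_T(\mathcal A)+\frac{\eta}{2(1-\eta)}\,\mathbb E\sum_{t=1}^T(1-s_t^2)\delta_t^2-\frac{\log w_{1,\mathcal A}}{\eta}$$

*and*

$$\widehat L_T\le\widehat L_T(\mathcal B)-\frac{\eta}{2(1+\eta)}\,\mathbb E\sum_{t=1}^Ts_t^2\delta_t^2-\frac{\log w_{1,\mathcal B}}{\eta}.$$

*Proof.* The equalities in (1) still hold, and the denominator lies in $[1-\eta,1+\eta]$. The integral is therefore at most $(1-s_t^2)z_t^2/(2-2\eta)$ for $u=1$, and at most $-s_t^2z_t^2/(2+2\eta)$ for $u=0$. Sum as before. $\square$

### 3.2 Reduction to a single round

One might hope to shorten the proof by establishing less than an inequality for every round. However, the inequality in (1) is itself a limiting case of Theorem 1. Denote its slack by

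$$g_u(s,z)=uz^2-(u-s)z+\log\frac{1+uz}{1+sz}.$$

**Proposition 1.** *Fix $u\in\{0,1\}$, $s\in(0,1)$ and $|z|\le1/2$, and set $\eta=1/2$ and $w_{1,\mathcal A}=s$. There are deterministic instances along which the slack in the corresponding bound of Theorem 1 converges to $g_u(s,z)/\eta$.*

The proof is in App. B. It follows that every proof of Theorem 1 also establishes the one-round inequality (1).

## 4 Conclusions

Both guarantees of $(\mathcal A,\mathcal B)$-PROD follow from one integral, taken from the learner's mixing probability to either end of the unit interval. The resulting one-round inequality is equivalent to the theorem, and the same integral yields the published tuned constant for $C\ge3/2$. We have not treated the anytime algorithm in Appendix B of [10], which uses a different update.

## A Proof of Corollary 1

The function $-\log(1-\eta)/\eta=\sum_{k\ge0}\eta^k/(k+1)$ is increasing and equals $2\log2$ at $\eta=1/2$. The second claim therefore follows from Theorem 1. The first claim says that

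$$D:=\widehat L_T-\widehat L_T(\mathcal A)\le2\sqrt{C\log C}=4\eta C.$$

If $\eta\ge1/4$, then $D=\mathbb E\sum_t(1-s_t)\delta_t\le\widehat L_T(\mathcal B)\le C\le4\eta C$.

Now let $\eta<1/4$, that is, $4\log C<C$. The concave function $4\log C-C$ is positive at $3/2$ and at $8$, so $C>8$. Much as in [10], we distinguish cases by the loss of $\mathcal A$.

If $\widehat L_T(\mathcal A)\ge C$, the second claim gives $D\le2\log2\le2\sqrt{C\log C}$.

Otherwise, $\delta_t^2\le f_t(a_t)+f_t(b_t)$ gives $\mathbb E\sum_t\delta_t^2\le2C$. Since $C>8>e^2$, we have $\eta^{-2}=4C/\log C\le2C\le C^{4/3}$, and so $\log(1/\eta)\le\frac23\log C=\frac83\eta^2C$. By Theorem 2,

$$D\le\frac{\eta C}{1-\eta}+\frac{\log(1/\eta)}{\eta}\le\frac43\eta C+\frac83\eta C=4\eta C.\qquad\square$$

## B Proof of Proposition 1

Let $\mathcal A$ and $\mathcal B$ play two distinct fixed decisions, so that every sequence $\delta_t\in[-1,1]$ can be realized. For $n\ge2$, take $z_1=z$, followed by $n^3$ rounds with $z_t=(2u-1)/n^2$. By the equalities in (1), $\eta$ times the slack in Theorem 1 is

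$$\sum_{t=1}^Tg_u(s_t,z_t)-\log p_{T+1},$$

and $|g_u(s_t,z_t)|\le z_t^2$. The rounds after the first thus contribute at most $1/n$ to the sum in absolute value.

These rounds multiply the weight of $\mathcal A$ by $\big(1+(2u-1)/n^2\big)^{n^3}$, which tends to infinity for $u=1$ and to zero for $u=0$. In both cases $p_{T+1}\to1$, and only $g_u(s,z)$ remains in the limit. $\square$
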